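# The multifractal spectrum of population firing in stochastic neuron models with correlated inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an infinite population of uncoupled integrate-and-fire neurons whose white noise inputs have pairwise correlation $0<c<1$, and ask how its spikes are distributed in time on a single trial. We prove that the output is multifractal. The fraction of cells firing in a window of width $\delta$ can scale as $\delta^\alpha$ for any $\alpha$ in an open interval, and we determine the Hausdorff dimension of the set of times with each such exponent. This spectrum depends on $c$, but not on the drift, noise intensity, reset or refractory period. It is the Legendre transform of a function that interpolates the corner exponents of the $n$-cell Fokker–Planck equations. We have no closed form at fixed $c$, but we compute the rescaled spectrum explicitly as $c\to0$ and as $c\to1$. We also obtain the exponent of the longest silence of a large finite population. Finally, a step in correlation can be read exactly from an arbitrarily short stretch of the output of the infinite population, while a step in the mean cannot.

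## 1 Introduction

Integrate-and-fire (IF) neurons driven by white noise are a standard description of cells that receive many small synaptic inputs (Burkitt, 2006). When different cells receive independent inputs, a large population fires at a smooth, deterministic rate. When part of the input is shared, the population output remains random however many cells are pooled. This output is also the peristimulus time histogram of one noisy cell that is repeatedly given the same frozen stimulus, as in the experiments of Mainen and Sejnowski (1995).

Shared input has mostly been studied through pairs of cells (de la Rocha et al., 2007; Deniz and Rotter, 2017). Rosenbaum et al. (2010) solved the Fokker–Planck equation of a pair with refractory periods, and two of their observations motivate this work. Their conditional firing rate failed to converge at short lags, because of difficulties at the corner where the two thresholds meet. They also compared the mean, variance and correlation of the input as signalling channels, and found the trial-averaged output most sensitive to the variance. Here we ask what the corner means for a population on a single trial. How large are its volleys, how deep are its silences, how often does each occur, and which input parameter controls them?

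We first introduce exponents $\theta(q)$ that extend the corner exponents of $n$ cells to real values $q$ of $n$. At integers they are classical exit exponents of cones (Spitzer, 1958; Bañuelos and Smits, 1997). Ledger (2014) used the case $n=2$ to find the weighted Sobolev regularity of the population density near an absorbing boundary. The slope of $\theta$ at zero is the exponent of Mallein and Miłoś (2018) for a Brownian motion above a frozen Brownian wall.

Next we prove that the Legendre transform of $\theta$ gives the multifractal spectrum of the output, for both volleys and silences. The stochastic Fokker–Planck equation of such populations is treated by Hambly et al. (2026). Without drift and reset, Krylov (2016) and Benjamini and Shamov (2016) showed that the output can be singular with respect to Lebesgue measure. We know of no earlier determination of its spectrum, even in that case. Our strategy follows Lawler's (1999) description of harmonic measure on a planar Brownian path through intersection exponents.

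Finally, we compute the spectrum in the limits of weak and strong correlation, and examine step changes in the input. The spectrum ignores the mean and the variance, and follows the correlation without delay. The longer proofs are given in the appendices.

## 2 Model Description

The voltage of cell $i=1,2,\dots$ obeys

$$
dV_i=\big(f(V_i)+\mu(t)\big)\,dt+\sqrt{2D}\,\big(\sqrt c\,dB+\sqrt{1-c}\,dB_i\big),\qquad V_i<V^T. \tag{1}
$$

Here $B,B_1,B_2,\dots$ are independent standard Brownian motions, $D>0$ and $0<c<1$. A cell that reaches $V^T$ fires, and is then held at $V^R<V^T$ for a refractory period $\tau\ge0$.

We assume throughout that $f$ is locally Lipschitz on $(-\infty,V^T]$, that $f(v)\ge-C(1+|v|)$ for some $C$, and that $\mu$ is deterministic, measurable and locally bounded. This covers the leaky, quadratic and exponential models with finite threshold. The initial states are independent, identically distributed and independent of the inputs. With positive probability a cell starts outside its refractory period.

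Let $N_i(Q)$ be the number of spikes of cell $i$ in a time interval $Q$. Given $B$ the cells are independent, so the *population output* is the random measure

$$
\nu(Q)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nN_i(Q)=E\,[N_1(Q)\mid B].
$$

The *local exponents* $\underline\alpha(t)$ and $\overline\alpha(t)$ are the lower and upper limits, as $\delta\to0$, of

$$
\frac{\log\nu([t-\delta,t+\delta])}{\log\delta}.
$$

Let $\mathcal T(\alpha)$ be the set of times $t>0$ at which both equal $\alpha$. A continuous positive firing rate would give $\alpha=1$ everywhere. Exponents below 1 describe volleys, and exponents above 1 describe silences.

We also consider histograms. We fix a compact interval $J\subset(0,\infty)$ of positive length, cut it into $2^j$ *bins* $Q$ of width $\delta=2^{-j}|J|$, and let $j\to\infty$.

## 3 Description of the Spectrum

### 3.1 Corner exponents

The Fokker–Planck equation of $n$ cells has principal part $D\,\mathrm{div}(M\nabla P)$, where $M$ has diagonal entries 1 and all other entries $c$. Its domain is an orthant whose vertex is the point where all thresholds meet. The *corner exponent* $p_n>0$ is the degree of the positive homogeneous solution of $\mathrm{div}(M\nabla P)=0$ that vanishes on the faces. For a pair, a linear change of variables gives the Laplacian in a wedge of angle $\arccos(-c)$, so $p_2=\pi/\arccos(-c)$.

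To interpolate these numbers, take independent Brownian motions $W$ and $\beta$, and set

$$
Z(r)=P\big(\sqrt c\,W_u+\sqrt{1-c}\,\beta_u>0\ \text{ for } r\le u\le1\ \big|\ W\big).
$$

The variable $u$ is time measured backward from a spike. The event says that the cell had not reached threshold earlier.

**Proposition 1.** *For every $q>-(1-c)/c$ the limit*

$$
\theta(q)=\lim_{r\to0}\frac{\log E\,[Z(r)^q]}{\log r}
$$

*exists and is finite, and $\theta(n)=p_n/2$ for integers $n\ge2$. The function*

$$
F(\alpha)=\inf_{q>-(1-c)/c}\Big\{1+q\big(\alpha-\tfrac12\big)-\theta(q)\Big\} \tag{2}
$$

*is finite and concave on $(\frac12,\infty)$. It attains its maximum 1 at a single point $\alpha_0$, and has exactly two zeros $\alpha_\pm$. Moreover $\frac12<\alpha_-<1<\alpha_0<\alpha_+$.*

These quantities depend only on $c$. The proof is in Appendix A.

### 3.2 Volleys and silences

The following is our main result. It is proved in Appendices B and C.

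**Proposition 2.** *Under the assumptions of Section 2 the following hold.*

*(i) Almost surely $\alpha_-\le\underline\alpha(t)\le\overline\alpha(t)\le\alpha_+$ for all $t>0$, and Lebesgue almost every $t$ lies in $\mathcal T(\alpha_0)$.*

*(ii) For each $\alpha\in(\alpha_-,\alpha_+)$, almost surely*

$$
\dim_H\big(\mathcal T(\alpha)\cap J\big)=F(\alpha).
$$

*(iii) Almost surely, the number of bins with $\nu(Q)\ge\delta^\alpha$ is $\delta^{-F(\alpha)+o(1)}$ for $\alpha_-<\alpha\le\alpha_0$. The number with $\nu(Q)\le\delta^\alpha$ is $\delta^{-F(\alpha)+o(1)}$ for $\alpha_0\le\alpha<\alpha_+$. Moreover*

$$
\max_Q\nu(Q)=\delta^{\alpha_-+o(1)},\qquad \min_Q\nu(Q)=\delta^{\alpha_++o(1)},\qquad \sum_Q\nu(Q)^2=\delta^{\frac{\pi}{2\arccos(-c)}+o(1)}. \tag{3}
$$

*(iv) Let $\Delta_n$ be the length of the longest subinterval of $J$ in which none of the cells $1,\dots,n$ fires. Then $\log\Delta_n/\log n\to-1/\alpha_+$ in probability.*

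**Remark 1.** The expectation of $\sum_Q\nu(Q)^2$ is the expected number of coincidences of two cells, $E\sum_QN_1(Q)N_2(Q)$. A bounded two-point firing rate would make this $O(\delta)$, which Eq. (3) rules out. The rate is therefore unbounded near zero lag, as for Brownian motion in a wedge (Iyengar, 1985). This is consistent with the loss of convergence reported by Rosenbaum et al. (2010).

## 4 Weak and strong correlations

The spectrum becomes explicit at both ends of the range of $c$. We write $\lambda=\sqrt{c/(1-c)}$ for the ratio of the shared to the private noise amplitude.

**Proposition 3.** *(i) As $c\to0$, for every real $z$,*

$$
F(1+\sqrt c\,z)\to1-\frac{\pi z^2}{4},\qquad\text{and}\qquad \alpha_\pm=1\pm2\sqrt{c/\pi}+o(\sqrt c).
$$

*(ii) As $c\to1$, for every $y>0$,*

$$
F\Big(\frac{y^3}{4(1-c)}\Big)\to\frac{(2-y)(1+y)^2}{4}.
$$

*(iii) For every $c\in(0,1)$,*

$$
\frac{\lambda^2}4\le\alpha_0-\frac12\le\Big(\frac\lambda2+\frac1{\sqrt2}\Big)^2,\qquad
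2\lambda^2\le\alpha_+-\frac12\le\Big(\sqrt2\,\lambda+\frac1{\sqrt2}\Big)^2 .
$$

The proof is in Appendix D. The parabola in (i) is the shape known from Gaussian multiplicative chaos (Rhodes and Vargas, 2014). Its width is of order $\sqrt c$, whereas the pair exponent in Eq. (3) differs from 1 only by order $c$. Weak correlations thus affect the extremes of the histogram much more than they affect pairs.

For strong correlations the silences are very deep. At $c=0.9$, part (iii) gives $18.5\le\alpha_+\le25$, so the longest silence shrinks extremely slowly as cells are added.

**Remark 2.** The number $\alpha_0-\frac12$ is the exponent $\gamma(\lambda)$ of Mallein and Miłoś (2018). Part (iii) gives $\gamma(\lambda)\sim\lambda^2/4$. Quadratic growth is conjectured in Remark 1.2 of their preprint.

## 5 Response to step changes in the input

Suppose that at a fixed time $t_*$ the constant parameters $(\mu,D,c)$ jump to $(\mu_1,D_1,c_1)$, where $D_1>0$ and $0<c_1<1$. Let $\Phi$ be the standard normal distribution function.

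**Proposition 4.** *After $t_*$, Proposition 2 holds with $c_1$ in place of $c$. In particular, for any window $J\subset(t_*,\infty)$, however short and however close to $t_*$, almost surely*

$$
c_1=-\cos\Big(\frac\pi2\lim_{\delta\to0}\frac{\log\delta}{\log\sum_Q\nu(Q)^2}\Big).
$$

*If only the mean may have jumped, any test that decides from $\nu$ on $[0,t_*+T]$ whether it did has average error probability at least $\Phi\big(-|\mu_1-\mu|\sqrt{T/(8Dc)}\big)$.*

*Proof.* Condition on $B$ up to $t_*$. The states at $t_*$ are then independent, identically distributed and independent of the later inputs. Since the private input has full support, a cell is outside its refractory period with positive probability. Hence Proposition 2 applies from $t_*$ on, and Eq. (3) gives the formula.

A step in the mean has the same effect as adding the drift $(\mu_1-\mu)/\sqrt{2Dc}$ to $B$. The stated bound is the error of the likelihood ratio test that observes $B$ itself. ∎

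## 6 Discussion

The corner of the two-cell equation supplies one value, $\theta(2)$, of a function that governs the fine structure of the population output. Positive orders describe volleys. Negative orders, which correspond to no finite number of cells, describe the deepest silences. The subthreshold dynamics and the refractory period influence how much the population fires, but change none of these exponents.

This complements the comparison of channels in Rosenbaum et al. (2010), which concerns averages over trials. On a single trial, the scaling of the output carries the correlation with no delay and no interference from the other parameters. We do not claim that a step in variance is undetectable, only that the spectrum does not register it.

The results concern uncoupled cells and white noise. With filtered inputs we would expect scaling only above the synaptic time scale. We have not determined whether the sets $\mathcal T(\alpha_\pm)$ are empty, whether $F$ is strictly concave, or how many cells are needed to estimate $c$ to a given accuracy.

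## Appendix A Survival above a frozen path

For absolutely continuous $h$ with $h(0)=0$, write $\|h\|^2=\int h'^2$. We use the Cameron–Martin formula, the log-concavity of Wiener measure (Bogachev, 1998), and three further standard facts.

- *FKG inequality* (Barbato, 2005). Events that are all increasing, or all decreasing, for the pointwise order on Brownian paths are positively correlated.
- *Concentration* (Bogachev, 1998). If $|\Psi(w+h)-\Psi(w)|\le\kappa\|h\|$ for all $w,h$, then $\Psi(W)$ is integrable and $P(|\Psi-E\Psi|>u)\le2e^{-u^2/(2\kappa^2)}$.
- *Hypercontractivity* (Nelson, 1973). If $\xi,\xi'$ are jointly Gaussian with correlation $\varrho$, $1<k'<k$, and $\varrho^2\le(k'-1)/(k-1)$, then $\|E[\chi(\xi')\mid\xi]\|_k\le\|\chi(\xi')\|_{k'}$.

### A.1 The survival cost

For a continuous function $y$ and $0<r\le s$, define

$$
H[y](r,s)=-\log P(\beta_u+y_u>0\ \text{ for } r\le u\le s).
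$$

This is finite, nonincreasing in $y$, and grows with the interval. It is convex in $y$ by log-concavity. The arcsine law gives

$$
H[0](r,s)=-\log\big(\pi^{-1}\arcsin\sqrt{r/s}\big)=\tfrac12\log(s/r)+O(1). \tag{4}
$$

We call $\log(s/r)$ the *length* of the block $[r,s]$, and measure gaps between blocks in the same way.

**Lemma 1.** *(a) $H[y](r,s')\le H[y](r,s)+H[y](s,s')$ for $r\le s\le s'$.*

*(b) If $\tilde y\ge y-h$ on a block, then on that block*

$$
H[\tilde y]\le pH[y]+\frac{p\,\|h\|^2}{2(p-1)}\quad(p>1),\qquad \sqrt{H[\tilde y]}\le\sqrt{H[y]}+\frac{\|h\|}{\sqrt2}.
$$

*In particular $H$ is continuous in $y$ for the uniform norm.*

*(c) Let $p>1$, and let $[r_i,s_i]\subset[r,s]$ be finitely many blocks, separated by gaps of at least $\Gamma_p=2\log\frac{p+1}{p-1}$. If $G_i\ge0$ is a functional of $\beta$ restricted to $[r_i,s_i]$, then $E\prod G_i\le\prod\|G_i\|_p$. In particular $\sum_iH[y](r_i,s_i)\le pH[y](r,s)$.*

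Mallein and Miłoś (2018) also use subadditivity and convexity. Part (c) is a one-dimensional form of the checkerboard estimate of Guerra et al. (1975).

*Proof.* Part (a) is the FKG inequality.

For (b), let $A$ be the event $\beta+\tilde y>0$ on the block. By the Cameron–Martin formula and Hölder's inequality,

$$
e^{-H[y]}\le E\big[1_Ae^{\int h'd\beta-\|h\|^2/2}\big]\le P(A)^{1/p}e^{\|h\|^2/(2(p-1))}.
$$

Optimizing over $p$ gives the second form. Continuity follows by taking $h(u)=\varepsilon\min(u/r,1)$.

For (c), order the blocks increasingly and put $k=2p/(p-1)$ and $k'=2p/(p+1)$, so that $1/k'=1/p+1/k$. Let

$$
\psi_i=E\Big[\prod_{j>i}G_j\,\Big|\,\beta_{s_i}\Big],\qquad \chi_i=E[G_i\psi_i\mid\beta_{r_i}].
$$

Hölder's inequality gives $\|\chi_i\|_{k'}\le\|G_i\|_p\|\psi_i\|_k$. By the Markov property, $\psi_{i-1}=E[\chi_i\mid\beta_{s_{i-1}}]$. The squared correlation of $\beta_{s_{i-1}}$ and $\beta_{r_i}$ is at most $e^{-\Gamma_p}=(k'-1)/(k-1)$, so $\|\psi_{i-1}\|_k\le\|\chi_i\|_{k'}$. Iterating, and using $E\prod G_i=E\chi_1$, proves the bound. The last claim is the case of indicator functions. ∎

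### A.2 Large deviations

Put $H_L=H[\lambda W](e^{-L},1)=-\log Z(e^{-L})$. By scaling, the cost of $\lambda W$ on any block of length $L$ has the law of $H_L$.

**Lemma 2.** *For $x>0$ the limits*

$$
I^-(x)=-\lim_{L\to\infty}\frac{\log P(H_L\le xL)}L,\qquad I^+(x)=-\lim_{L\to\infty}\frac{\log P(H_L\ge xL)}L
$$

*exist and define finite convex functions, with $I^+(x)\le x/\lambda^2$. There is $\gamma>0$ such that $I^-$ vanishes exactly on $[\gamma,\infty)$ and $I^+$ exactly on $(0,\gamma]$. The sum $I=I^-+I^+$ tends to infinity at $0$ and at $\infty$.*

*Proof.* Denote the lower and upper limits by $\underline I^\pm$ and $\overline I^\pm$. They are monotone in $x$.

*Finiteness.* Lemma 1(a) and the FKG inequality for $W$ give $\overline I^-(x)\le-\log P(H_1\le x/2)$. This is finite because $H_1$ is small when $W$ is large on $[e^{-1},1]$. When $W_1\le0$ we have $e^{-H_L}\le\Phi(\lambda W_1)\le e^{-\lambda^2W_1^2/2}$, which gives $\overline I^+(x)\le x/\lambda^2$.

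*Existence and convexity.* Fix $x_1,x_2>0$ and lengths $L_1,L_2$. Split $[e^{-L},1]$ into two halves of length $L/2$, and cover half $i$ by $\lceil L/(2L_i)\rceil$ adjacent blocks of length $L_i$. If each of them costs at most $x_iL_i$, then $H_L\le\frac12(x_1+x_2)L+O(1)$. These events are increasing in $W$. Apply the FKG inequality, let $L\to\infty$, and then let $L_i\to\infty$ along sequences that realize the lower limits. This gives

$$
\overline I^-(x)\le\tfrac12\big(\underline I^-(x_1)+\underline I^-(x_2)\big)\qquad\text{for }x>\tfrac12(x_1+x_2).
$$

For the other tail, pack half $i$ with $\lfloor L/(2(L_i+\Gamma_p))\rfloor$ blocks of length $L_i$, each followed by a gap $\Gamma_p$. Require each to cost at least $x_iL_i$. These events are decreasing. By Lemma 1(c), with $p$ close to 1 and $L_i$ large,

$$
\overline I^+(x)\le\tfrac12\big(\underline I^+(x_1)+\underline I^+(x_2)\big)\qquad\text{for }x<\tfrac12(x_1+x_2).
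$$

Taking $x_1=x_2$ shows that $\underline I^-$ and $\overline I^-$ have the same right-continuous version. That version is finite, monotone and midpoint convex, hence convex and continuous. So both functions coincide with it. The same argument with left-continuous versions treats $I^+$.

*Zeros and growth.* Lemma 1(b) and concentration give

$$
P\big(|\sqrt{H_L}-E\sqrt{H_L}|>u\big)\le2e^{-u^2/\lambda^2}. \tag{5}
$$

By subadditivity $EH_L/L$ has a finite limit $\gamma$, and by Eq. (5), $E\sqrt{H_L/L}\to\sqrt\gamma$. Hence $H_L/L\to\gamma$ in probability, and $I(x)\ge(\sqrt x-\sqrt\gamma)^2/\lambda^2$. This identifies the zeros and gives the growth at infinity.

Finally, apply Lemma 1(c) with $p=2$ to the one-point blocks $\{e^{-i\Gamma_2}\}$, first for $\beta$ and then for $W$. For $q>0$ this gives

$$
Ee^{-qH_L}\le\big(E\,\Phi(\lambda W_1)^q\big)^{L/(2\Gamma_2)}.
$$

Thus $I^-(x)\ge-(2\Gamma_2)^{-1}\log E\,\Phi(\lambda W_1)^q-qx$. Letting $x\to0$ and then $q\to\infty$ gives $I^-(0+)=\infty$. In particular $\gamma>0$. ∎

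### A.3 Proof of Proposition 1

Set $I=\infty$ on $(-\infty,0]$. On $(0,\infty)$ the function $I$ is continuous and strictly monotone on either side of $\gamma$. Lemma 2 is therefore a large deviation principle for $H_L/L$ with rate $I$. By Eq. (5), $Ee^{-qH_L}\le e^{O(L)}$ for every $q>-\lambda^{-2}$. Varadhan's lemma (Dembo and Zeitouni, 1998, Theorem 4.3.1) then gives, for these $q$,

$$
\theta(q)=\inf_x\{qx+I(x)\}.
$$

For $q<-\lambda^{-2}$ the infimum is $-\infty$, since $I^+(x)\le x/\lambda^2$. Convex duality now yields

$$
F(\alpha)=1-I\big(\alpha-\tfrac12\big),\qquad \alpha_0=\tfrac12+\gamma, \tag{6}
$$

and the shape of $F$ follows from Lemma 2.

By scaling, $E[Z(r)^n]$ is the probability that $n$ Brownian motions with pairwise correlation $c$ stay positive on $[1,1/r]$. Let $G(T)$ be the probability that they survive for time $T$ from $(1,\dots,1)$. Then $G(T)\sim CT^{-p_n/2}$ (Bañuelos and Smits, 1997). From a point $x$ of the orthant, the survival probability lies between $G(T/\min x_i^2)$ and $G(T/\max x_i^2)$. Integrating over the position at time 1 gives $\theta(n)=p_n/2$.

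Since $\theta(2)<1$, a minimizer $x_*$ of $2x+I(x)$ satisfies

$$
x_*<\tfrac12,\qquad x_*\le\gamma,\qquad I(x_*)<1. \tag{7}
$$

Hence $\alpha_-<1$.

Lastly, let $H^*_T=-\log P(1+\beta_u+\lambda W_u\ge0\text{ for }u\le T\mid W)$. Mallein and Miłoś (2018, Theorem 1.1) prove that $H_T^*/\log T\to\gamma(\lambda)>\frac12$ almost surely. The FKG inequality gives $H^*_T\le H^*_1+H[\lambda W](1,T)$, and Lemma 1(b) gives $\sqrt{H[\lambda W](1,T)}\le\sqrt{H_T^*}+O(1)$. So $\gamma=\gamma(\lambda)$ and $\alpha_0>1$. ∎

## Appendix B Treatment of the drift, reset and refractory period

Extend $B$ and $B_1$ independently to negative times. Put

$$
Y^t_u=B_t-B_{t-u},\qquad H^t(r,s)=H[\lambda Y^t](r,s),\qquad Z^t(r)=e^{-H^t(r,1)}.
$$

For each $t$, $Y^t$ is a Brownian motion. Let $\nu_1\le\nu$ be the conditional law, given $B$, of the first spike of cell 1.

**Lemma 3.** *Almost surely $\nu$ is locally finite and the following holds for every $J$ and every $\eta\in(0,1)$. For all sufficiently small $\delta$ and all $t\in J$,*

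$$
\big(\sqrt\delta\,Z^t(\delta)\big)^{1+\eta}\le\nu_1([t-\delta,t])\le\nu([t-\delta,t+\delta])\le\big(\sqrt\delta\,Z^t(\delta^{1-\eta})\big)^{1-\eta}.
$$

*Consequently $\underline\alpha(t)-\frac12$ and $\overline\alpha(t)-\frac12$ are the lower and upper limits of $H^t(r,1)/\log(1/r)$, simultaneously for all $t>0$.*

*Proof.* Freeze $B$, and write $\mathbf P,\mathbf E$ for the conditional law. Let $J=[t_1,t_2]$, $T=t_2+1$, $p>1$ and $\ell=\log(1/\delta)$. Constants $C$ may depend on $B$, $J$, $p$ and the model, but not on $t$ or $\delta$.

Put $S=\sqrt c\,B+\sqrt{1-c}\,B_1$ and $\hat S_u=S_t-S_{t-u}$, so that $Z^t(r)=\mathbf P(\hat S>0\text{ on }[r,1])$. Outside refractory periods, the distance $X=(V^T-V_1)/\sqrt{2D}$ to threshold obeys $dX=g(t,X)\,dt-dS$, with $g$ locally bounded. We call the solution with $g=0$ and no reset the *free path*, and denote its law by $\mathbf P^0$.

Since $c<1$, Girsanov's theorem absorbs $g$ into $B_1$. Consider an event $A$ determined by the path up to time $T$ and up to its exit from a fixed interval $(0,R)$. Hölder's inequality gives, uniformly in the starting time and point,

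$$
\mathbf P(A)\le C\,\mathbf P^0(A)^{1/p},\qquad \mathbf P^0(A)\le C\,\mathbf P(A)^{1/p}. \tag{8}
$$

By Lévy's modulus of continuity, $|Y^t_u|\le C\sqrt{u\log(e/u)}$ for $u\le1$. Lemma 1(b), with $y=0$ and $h(u)=C\sqrt{\log(e/r)}\,\min(\sqrt u,u/\sqrt r,1)$, gives the crude bound

$$
H^t(r,1)\le C\log^2(e/r). \tag{9}
$$

*Upper bound.* Let $2x_1$ be the value of $X$ at reset. An *attempt* begins when $X\le x_1$ and no attempt is in progress, and it ends when $X$ reaches $0$ or $2x_1$. Every spike ends an attempt. Every attempt starts at $x_1$, except possibly one at time zero.

Since $B$ is uniformly continuous and $g$ is bounded during attempts, there is $\varepsilon>0$ such that each attempt starting at $x_1$ before $T$ lasts at least $\varepsilon$ with conditional probability at least $\frac12$. The expected number of attempts before $T$ is therefore finite, and so is $\nu([0,T])$.

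Let $Q=[t-\delta,t+\delta]$, and let $\Pi(s,x)$ be the probability that the free path started from $x$ at time $s$ first reaches zero during $Q$. The strong Markov property and Eq. (8) give

$$
\nu(Q)\le C\sup\Pi(s,x)^{1/p},
$$

where the supremum is over the possible starts of attempts.

Put $\rho=\ell^{-3}$. If $s>t-2\rho$, the path must move by $x_1$ within time $3\rho$, so $\Pi\le Ce^{-\ell^3/C}$.

Otherwise its position at time $t-\rho$ has density at most $C\rho^{-1/2}$, and is independent of the later increments. Let $M_v$ be the maximum of $S-S_{t-\rho}$ over $[t-\rho,v]$. A first hit during $Q$ requires that position to lie in $[M_{t-\delta},M_{t+\delta}]$. Hence

$$
\Pi\le C\rho^{-1/2}\,\mathbf E[M_{t+\delta}-M_{t-\delta}].
$$

Let $O$ be the oscillation of $S$ on $Q$. The increment of $M$ is at most $O$, and it vanishes unless $\hat S>-O$ on $[\delta,\rho]$. Also $\mathbf E[O;\,O>\sqrt\delta\,\ell^2]\le Ce^{-\ell^4/C}$. In both cases, therefore,

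$$
\Pi\le C\ell^4\sqrt\delta\ \mathbf P\big(\hat S>-\sqrt\delta\,\ell^2\text{ on }[\delta\ell^4,\rho]\big)+Ce^{-\ell^3/C}.
$$

A ramp that rises to height $\sqrt\delta\,\ell^2$ in time $\delta\ell^4$ has norm 1. By Lemma 1(b), the last probability is at most $Ce^{-H^t(\delta\ell^4,\rho)/p}$. By Lemma 1(a) and Eq. (9),

$$
H^t(\delta\ell^4,\rho)\ge H^t(\delta\ell^4,1)-C(\log\ell)^2 .
$$

Eq. (9) also shows that $e^{-\ell^3/C}\le\sqrt\delta\,Z^t(\delta\ell^4)$ for small $\delta$. Thus $\nu(Q)\le\delta^{-o(1)}\big(\sqrt\delta\,Z^t(\delta\ell^4)\big)^{1/p^2}$. Since $Z^t\le1$ is nondecreasing, the upper bound follows by taking $p$ close to 1.

*Lower bound.* Put $t_0=t_1/2$ and $U=t-t_0$, and let $R$ be 3 plus the oscillation of $\sqrt c\,B$ on $[0,T]$. Define

$$
G'=\{\hat S>\sqrt\delta\text{ on }[\delta,U],\ \hat S_U>2\},\qquad G=G'\cap\{\hat S<2R\text{ on }[0,U]\}.
$$

The event that $\hat S>2$ on $[\min(1,U),U]$ has probability at least $1/C$. The FKG inequality, followed by Lemma 1(b) with a ramp, gives

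$$
\mathbf P(G')\ge C^{-1}\mathbf P(\hat S>\sqrt\delta\text{ on }[\delta,1])\ge C^{-1}Z^t(\delta)^p .
$$

If $\hat S$ does not reach $R$ by time $U$, then $G'$ implies $G$. If it does, then with conditional probability at least $1/C$ its private part moves by less than 1 afterwards, so that $\hat S$ remains in $(2,2R)$ until time $U$. The strong Markov property gives $\mathbf P(G)\ge\mathbf P(G')/C$.

Choose $R'>2R$ such that, with positive probability, the cell starts nonrefractory in $(0,R')$. Consider the density at time $t_0$ of the free paths that start in this way and stay in $(0,R')$. It is a mixture of Gaussian densities, each multiplied by the probability of a nonempty open set of Brownian bridge paths. It is therefore positive and lower semicontinuous on $(0,R')$, and so at least $1/C$ on $[1,2R]$.

Suppose that $G$ holds and $X_{t_0}\in(\hat S_U-\sqrt\delta,\hat S_U)\subset[1,2R]$. Then the free path satisfies

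$$
\hat S_u-\sqrt\delta<X_{t-u}<\hat S_u\qquad(0\le u\le U).
$$

It thus leaves $(0,R')$ through zero, at a time in $(t-\delta,t)$. Since $G$ is independent of the path before $t_0$, such an exit has $\mathbf P^0$-probability at least $\sqrt\delta\,\mathbf P(G)/C$. Eq. (8) now gives $\nu_1([t-\delta,t])\ge C^{-1}\big(\sqrt\delta\,Z^t(\delta)\big)^{p^2}$, and we take $p$ close to 1. ∎

## Appendix C Proof of Proposition 2

### C.1 Upper bounds

Let $\frac12<\alpha\le\alpha_0$ and $\varepsilon>0$. By Lemma 3, for small $\delta$ a bin $[t-\delta,t]$ of mass at least $\delta^\alpha$ satisfies

$$
H^t(\delta^{1-\eta},1)\le\Big(\frac\alpha{1-\eta}-\frac12\Big)\log\frac1\delta .
$$

By Lemma 2 and Eq. (6), this event has probability at most $\delta^{1-F(\alpha)-\varepsilon/2}$ when $\eta$ and then $\delta$ are small. Markov's inequality and the Borel–Cantelli lemma show that almost surely, for large $j$,

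$$
\#\{Q:\nu(Q)\ge\delta^\alpha\}\le\delta^{-F(\alpha)-\varepsilon}. \tag{10}
$$

For $\alpha\ge\alpha_0$, the lower bound in Lemma 3 gives in the same way

$$
\#\{Q:\nu(Q)\le\delta^\alpha\}\le\#\{Q:\nu_1(Q)\le\delta^\alpha\}\le\delta^{-F(\alpha)-\varepsilon}. \tag{11}
$$

When $F(\alpha)<0$, these sets of bins are eventually empty.

Let $t$ be an interior point of $J$. If $\underline\alpha(t)<\alpha$, then for infinitely many $j$ the time $t$ lies in or next to a bin counted in Eq. (10). If $\overline\alpha(t)>\alpha$, then for infinitely many $j$ it lies in a bin counted in Eq. (11). These coverings give

$$
\dim_H\{\underline\alpha<\alpha\}\le F(\alpha)\quad(\alpha\le\alpha_0),\qquad \dim_H\{\overline\alpha>\alpha\}\le F(\alpha)\quad(\alpha\ge\alpha_0), \tag{12}
$$

where a negative bound means that the set is empty. Since $F(\alpha)<1$ for $\alpha\ne\alpha_0$, this proves (i), and also (ii) for $\alpha=\alpha_0$.

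### C.2 Times with a prescribed exponent

We use the second moment and energy method (Mörters and Peres, 2010). We impose only one-sided conditions, so that the FKG inequality can take the place of independence between scales.

Let $x=\alpha-\frac12$, with $0<I(x)<1$. Starting from $s_1=1$, choose blocks $[r_k,s_k]$ of length $k$ descending to zero, and events $E_k(t)$, as follows.

- If $x<\gamma$, let $s_{k+1}=r_k$ and $E_k(t)=\{H^t(r_k,s_k)\le xk\}$.
- If $x>\gamma$, let $s_{k+1}=r_ke^{-\sqrt k}$ and $E_k(t)=\{H^t(r_k,s_k)\ge xk\}$.

In both cases $\log(1/r_k)\sim k^2/2$. Suppose that all the $E_k(t)$ hold. In the first case Lemmas 1(a) and 3 give $\overline\alpha(t)\le\alpha$. In the second case they give $\underline\alpha(t)\ge\alpha$ with Lemma 1(c) in place of 1(a), because for each $p>1$ all but finitely many gaps exceed $\Gamma_p$.

The probabilities $\pi_k=P(E_k(t))$ are positive and do not depend on $t$. By Lemma 2, $\pi_k=e^{-kI(x)+o(k)}$. Hence

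$$
K(u):=\prod_{k:\,s_k>u}\pi_k^{-1}=u^{-I(x)+o(1)}\qquad(u\to0).
$$

Let $A_n(t)=\bigcap_{k\le n}E_k(t)$ and $a_n=P(A_n(t))$. Take $t'<t$. The events $E_k(t)$ with $s_k\le t-t'$ depend only on increments of $B$ in $[t',t]$, so they are independent of $A_n(t')$. All the $E_k(t)$ are monotone in $Y^t$ in the same direction. By independence and then the FKG inequality,

$$
P\big(A_n(t')\cap A_n(t)\big)\le a_n\,P\Big(\bigcap_{k\le n,\ s_k\le t-t'}E_k(t)\Big)\le a_n^2\,K(t-t'). \tag{13}
$$

On $[1,2]$ define $m_n(dt)=a_n^{-1}1_{A_n(t)}\,dt$, which has expected mass 1. Put $\phi(u)=\big(uK(u)\log^2(e/u)\big)^{-1}$. Both $K$ and $\phi K$ are integrable on $(0,1)$, so Eq. (13) gives

$$
\sup_nE\iint\big(1+\phi(|t-t'|)\big)\,m_n(dt)\,m_n(dt')<\infty .
$$

By the Paley–Zygmund and Markov inequalities, there is $\varepsilon>0$ with the following property. For each $n$, with probability at least $\varepsilon$, the mass of $m_n$ is at least $\frac12$ and the double integral is at most $1/\varepsilon$. Let $\mathcal A$ be the event that this happens for infinitely many $n$. Then $P(\mathcal A)\ge\varepsilon$.

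On $\mathcal A$, a subsequence of these $m_n$ converges weakly to a nonzero measure $m$. The sets $\{t:A_n(t)\text{ holds}\}$ decrease, and are closed by Lemma 1(b). So $m$ is carried by their intersection. For every $0<d<1-I(x)=F(\alpha)$ we have $u^{-d}\le C_d\,\phi(u)$, so $m$ has finite $d$-energy. It therefore vanishes on every set of dimension less than $F(\alpha)$.

In the first case, Eq. (12) shows that $m$ vanishes on $\{\underline\alpha<\alpha'\}$ for all $\alpha'<\alpha$, because $F$ is strictly increasing below $\alpha_0$. In the second case it likewise vanishes on $\{\overline\alpha>\alpha'\}$ for all $\alpha'>\alpha$. Thus $m$ is carried by $\mathcal T(\alpha)$, and this set has dimension at least $F(\alpha)$.

The event $\mathcal A$ depends only on $B$ in $[0,2]$. By Lemma 1(a), the lower and upper limits of $H^t(r,s)/\log(1/r)$ do not depend on $s$. The construction can therefore be carried into any interval by translation and Brownian scaling. Infinitely many disjoint subintervals of $J$ give independent copies of $\mathcal A$, one of which occurs almost surely. Together with Eq. (12) and the continuity of $F$, this proves (ii).

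### C.3 Histograms and silences

Let $\alpha_-<\alpha'<\alpha\le\alpha_0$, and let $\mathcal T_k$ be the set of $t$ such that $[t-\delta,t+\delta]$ lies in $J$ and has mass at least $3\delta^\alpha$ for all $\delta<1/k$. These sets cover the part of $\mathcal T(\alpha')$ interior to $J$. By (ii), one of them has dimension greater than $F(\alpha')-\varepsilon$. It meets at least $\delta^{-F(\alpha')+\varepsilon}$ bins for all small $\delta$, and each such bin is equal or adjacent to one counted in Eq. (10). So Eq. (10) is sharp.

For $\alpha_0\le\alpha<\alpha'<\alpha_+$, the same argument with mass at most $\delta^\alpha$ shows that Eq. (11) is sharp. By monotonicity both statements hold for all $\alpha$ at once. The first two formulas in Eq. (3) follow.

For the third, sort the bins by the exponent of their mass, using a fine partition of $[\alpha_--\varepsilon,\alpha_0]$ and one further class for all lighter bins. By Eq. (10),

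$$
\sum_Q\nu(Q)^2\le\delta^{\min_\alpha(2\alpha-F(\alpha))+o(1)}=\delta^{\theta(2)+o(1)}.
$$

By Eq. (7) the minimum is attained in $(\alpha_-,\alpha_0]$, where the count is sharp. This proves (iii).

For (iv), condition on $B$ and take bins of width $\delta\asymp n^{-1/\alpha}$. If $\alpha<\alpha_+$, the lightest bin has $n\nu(Q)\to0$, so it is empty with probability tending to one. If $\alpha>\alpha_+$, Eq. (11) gives $n\nu_1(Q)\ge n^\varepsilon$ for all bins, some $\varepsilon>0$ and large $n$. The probability that any bin is empty is then at most $|J|\delta^{-1}e^{-n^\varepsilon}\to0$. ∎

## Appendix D Proof of Proposition 3

Throughout, $L$ is a large integer, $r=e^{-L}$, and all costs refer to the block $[r,1]$.

### D.1 Weak correlation

We linearize $H$ at zero. Let $A_u=\{\beta>0\text{ on }[r,u]\}$ and $\psi(u)=\frac{d}{du}E[\beta_u\mid A_1]$, and let $\varphi_v$ be the centered normal density of variance $v$. For $r<u<1$, the martingale

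$$
P(A_1\mid\beta_v,\,v\le u)=1_{A_u}\big(2\Phi(\beta_u/\sqrt{1-u})-1\big)
$$

has Itô integrand $2\cdot1_{A_u}\varphi_{1-u}(\beta_u)$. Taking its covariation with $\beta$ gives $P(A_1)\psi(u)=2\varphi_1(0)P(A_u\mid\beta_1=0)$. The arcsine law for the bridge then yields

$$
\psi(u)=\sqrt{\frac2\pi}\ \frac{\arcsin\sqrt{r(1-u)/(u(1-r))}}{\arcsin\sqrt r}.
$$

On $[0,r]$, Gaussian integration by parts gives $\psi=\psi(r)$. Since $\arcsin^2\sqrt v=v+O(v^2)$,

$$
\int_0^1\psi^2=\frac{2L}\pi+O(1).
$$

The function $\psi$ decreases to $\psi(1)=0$. So $\Lambda(y)=\int_r^1y\,d(-\psi)$ is a positive linear functional, and $\Lambda(W)=\int_0^1\psi\,dW$ is centered normal with variance $2L/\pi+O(1)$.

Let $\mathcal R(y)=H[y]-H[0]+\Lambda(y)$, a convex function of $y$. The Cameron–Martin formula reads

$$
e^{H[0]-H[h]}=E\big[e^{\int h'd\beta-\|h\|^2/2}\,\big|\,A_1\big].
$$

Jensen's inequality gives $\mathcal R(h)\le\|h\|^2/2$. The formula also shows that $\varepsilon\mapsto\mathcal R(\varepsilon h)$ has zero derivative at zero. By convexity and continuity, $\mathcal R\ge0$ everywhere.

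Fix an integer $M$. Let $h$ be the piecewise linear interpolation of $W$ at $0$ and at the points $e^{-i/M}$, $0\le i\le ML$, and put $w=W-h$. Define

$$
\omega_j=e^{j/2}\max_{[e^{-j},e^{1-j}]}|w|,\qquad k(u)=\sum_{j=1}^L\omega_j\,e^{j/2}\min(u,e^{-j}).
$$

Then $|w|\le k$ on $[r,1]$, and $\|k\|^2=\sum_{i,j}\omega_i\omega_je^{-|i-j|/2}\le5\sum_j\omega_j^2$. Monotonicity of $H$ and $\Lambda$ gives $\mathcal R(2\lambda w)\le\mathcal R(-2\lambda k)+4\lambda\Lambda(k)$. Also $\Lambda(k)=\int\psi k'\le\sqrt L\,\|k\|$. Hence

$$
0\le\mathcal R(\lambda W)\le\tfrac12\mathcal R(2\lambda h)+\tfrac12\mathcal R(2\lambda w)\le\lambda^2\big(\|h\|^2+\|k\|^2\big)+2\lambda\sqrt L\,\|k\|. \tag{14}
$$

The $\omega_j$ are independent and identically distributed. Each is the largest absolute value of $M$ bridges of duration at most $e/M$, so $P(\omega_j>v)\le2Me^{-2Mv^2/e}$. Thus $Ee^{s\omega_j^2}\to1$ as $M\to\infty$, for every $s$. The variable $\|h\|^2$ is chi-square with $ML+1$ degrees of freedom.

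Given $\varepsilon,K>0$, Chernoff's bound therefore provides $M$ and $C$, independent of $\lambda$, such that $\|k\|^2\le\varepsilon^2L$ and $\|h\|^2\le CL$ outside an event of probability $2e^{-KL}$. Outside that event, Eqs. (4) and (14) give

$$
|H_L-L/2+\lambda\Lambda(W)|\le3\varepsilon\lambda L
$$

for each sufficiently small $\lambda$ and all large $L$.

Fix $z$ and take $K>\frac\pi4(|z|+3\varepsilon)^2$. Comparison with the normal tails of $\Lambda(W)$ shows that $I^\pm(\frac12+\lambda z)$ lies between $\frac\pi4(\pm z-3\varepsilon)_+^2$ and $\frac\pi4(\pm z+3\varepsilon)_+^2$. So $I(\frac12+\lambda z)\to\pi z^2/4$ as $\lambda\to0$, and the convergence is locally uniform by convexity. Since $\lambda\sim\sqrt c$, part (i) follows from Eq. (6).

### D.2 Strong correlation

By symmetry we may take $H_L=H[-\lambda W]$, the cost of keeping $\beta$ above $\lambda W$. For large $\lambda$ the cheapest route follows the concave majorant of the wall. The almost sure growth of the corresponding energy was found by Lifshits and Nikitin (2024). We need its large deviations.

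Let $\mathcal C$ be the least concave majorant of $W$ on $[0,\infty)$, and $\mathcal C'$ its right derivative. We use the following theorem of Groeneboom (1983). The majorant consists of linear faces whose slopes $m>0$ form a Poisson process of intensity $dm/m$. A face of slope $m$ has duration $\xi^2/m^2$, where the $\xi$ are independent standard normal variables.

Let $\Xi(m_1,m_2)$ be the sum of $\xi^2/2$ over the faces with slopes in $[m_1,m_2]$. It equals $\frac12\int\mathcal C'^2$ over those faces, and

$$
\log Ee^{-s\,\Xi(m_1,m_2)}=\big((1+s)^{-1/2}-1\big)\log(m_2/m_1),\qquad s>-1. \tag{15}
$$

The total rise of the faces with slope at least $m$ has the law of $\zeta/m$, where

$$
\log Ee^{\zeta/4}=\int_1^\infty\Big(\big(1-\tfrac1{2v}\big)^{-1/2}-1\Big)\frac{dv}v<\infty .
$$

Their total duration is at most their rise divided by $m$. So, outside an event of probability $Ce^{-L^2/4}$, the faces with slope at least $L$ end by time 1, and those with slope at least $L^2r^{-1/2}$ rise by at most $\sqrt r$. We work outside this event.

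For a lower bound on the cost, set

$$
\chi(u)=\min\big(\mathcal C'(u\vee r),\,r^{-1/2}\big)\,1\{\mathcal C'(u\vee r)\ge L\}.
$$

This is a nonincreasing step function with $\chi\le\mathcal C'$ and $\int\chi^2\ge2\,\Xi(L,r^{-1/2})-1$. It jumps only at vertices of $\mathcal C$ in $[r,1]$, where $W=\mathcal C$. If $\beta>\lambda W$ on $[r,1]$, then

$$
\int\chi\,d\beta=\int\beta\,d(-\chi)\ge\lambda\int\mathcal C\,d(-\chi)=\lambda\int\chi\,\mathcal C'\ge\lambda\int\chi^2 .
$$

The normal tail bound gives $H_L\ge\frac12\lambda^2\int\chi^2$.

For an upper bound, note that the function

$$
h(u)=\frac{\min(u,r)}{\sqrt r}+\int_0^u\mathcal C'\,1\{1\le\mathcal C'\le L^2r^{-1/2}\}+\min(u,1)
$$

dominates $\mathcal C$, and hence $W$, on $[r,1]$. Its first and last terms have norm 1. Applying Lemma 1(b) with $y=0$, and combining the two bounds, we obtain

$$
\lambda\sqrt{\Xi(L,r^{-1/2})}-O(1)\le\sqrt{H_L}\le\lambda\sqrt{\Xi(1,L^2r^{-1/2})}+\sqrt{L/2}+O(1). \tag{16}
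$$

For both sums, $\log(m_2/m_1)=L/2+O(\log L)$. By Eq. (15) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), each sum divided by $L$ obeys a large deviation principle with rate

$$
I_*(z)=\sup_{s>-1}\Big\{\tfrac12\big(1-(1+s)^{-1/2}\big)-sz\Big\}=\tfrac12-\tfrac34(4z)^{1/3}+z,\qquad z\ge0.
$$

This vanishes only at $z=\frac14$, and $I_*(2)=1$. Put $I_*^-(z)=I_*(\min(z,\frac14))$ and $I_*^+(z)=I_*(\max(z,\frac14))$. By Eq. (16), for $x>\frac12$,

$$
I^\pm(x)\ \text{ lies between }\ I_*^\pm\big(x/\lambda^2\big)\ \text{ and }\ I_*^\pm\big((\sqrt x-1/\sqrt2)^2/\lambda^2\big). \tag{17}
$$

Take $x=y^3/(4(1-c))-\frac12$ and let $c\to1$. Both arguments in Eq. (17) tend to $y^3/4$, and

$$
1-I_*(y^3/4)=\tfrac14(2+3y-y^3)=\tfrac14(2-y)(1+y)^2 .
$$

This proves (ii). The bounds on $\alpha_0$ follow from Eq. (16), since both sums divided by $L$ tend to $\frac14$ in probability. The bounds on $\alpha_+$ follow from Eq. (17) at $x=\alpha_+-\frac12$, where $I^+(x)=1=I_*^+(2)$. ∎
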